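# UNBIASED RISK ESTIMATES AND MINIMAX PLUG-IN ESTIMATORS FOR A NORMAL MEAN VECTOR WITH UNKNOWN COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

> The mean of a $p$-variate normal vector $X$ is to be estimated under a quadratic loss with given matrix $Q$. The covariance matrix is known only through an independent Wishart matrix $W$ with $n$ degrees of freedom. Two questions suggested by Gleser (1986) are settled.
>
> First, when $n\ge p$, every estimator with finite risk and square-integrable derivatives in $X$ has a unique unbiased estimate of risk. For Lipschitz estimators, the error of this estimate obeys a bound of the same order as that for Stein's estimate with known covariance, uniformly in $n\ge p$. Existence can fail when $n<p$. For $p\ge2$, a Besicovitch construction shows that it can also fail when the second moment of the derivatives is replaced by any lower moment.
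>
> Second, for $n\ge p\ge3$ and $c>0$, the plug-in Berger–Hudson estimator $X-cQ^{-1}W^{-1}X/(X'W^{-1}Q^{-1}W^{-1}X)$ is minimax if and only if $p\ge5$ and $c\le2(p-4)/(n-p+3)$.

*MSC 2020 subject classifications.* Primary 62C20; secondary 62H12, 62J07.

*Key words and phrases.* Seed function, Stein's unbiased risk estimate, Wishart distribution, Besicovitch set.

## 1. Introduction

Let $X$ have a $p$-variate normal distribution with mean $\mu$ and positive definite covariance matrix $\Sigma$, both unknown. Let $W=YY'$, where the $n$ columns of $Y$ are $N(0,\Sigma)$ vectors, independent of each other and of $X$. A normal sample of size $n+1$ reduces to this model. An estimator $\delta(X,W)$ of $\mu$ has loss and risk

$$L=(\delta-\mu)'Q(\delta-\mu),\qquad R=E(L),\tag{1.1}$$

where $Q$ is a given positive definite matrix. Minimaxity refers to the normalized loss $L/\operatorname{tr}(Q\Sigma)$. For this loss $X$ is minimax with constant risk, so $\delta$ is minimax exactly when $R\le\operatorname{tr}(Q\Sigma)$ for all $(\mu,\Sigma)$.

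When $\Sigma$ is known, two results are basic. One is Stein's (1981) unbiased estimate of risk, which is available for any estimator of finite risk with integrable derivatives. Bellec and Zhang (2021) bound its mean squared error using first derivatives alone. The other is the minimaxity of the estimator of Hudson (1974) and Berger (1976),

$$X-\frac{c\,Q^{-1}\Sigma^{-1}X}{X'\Sigma^{-1}Q^{-1}\Sigma^{-1}X},\qquad 0\le c\le2(p-2).\tag{1.2}$$

Much less is available when $\Sigma$ is unknown. The invariant case $Q=\Sigma^{-1}$ is tractable [Fourdrinier, Strawderman and Wells (2003), Chételat and Wells (2012)], because the Wishart identity of Stein and Haff (1979) removes a factor $\Sigma^{-1}$ from an expectation. Under (1.1), the factor to be removed is $\Sigma$ itself. Minimax estimators for this loss were found by Berger et al. (1977), Gleser (1979) and Berger and Haff (1983). They do not have the form (1.2), and their shrinkage is tied to the smallest eigenvalue of $QW$. Wang et al. (2014) obtain asymptotic improvement on $X$ under bounds on the eigenvalues of $\Sigma$.

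Gleser (1986), assuming $n>p+1$, constructed from a "seed" function $h$ an estimator that has an unbiased estimate of risk. Honda (1991) treated the MANOVA model. Gleser's paper suggests two questions.

The first concerns the reach of the method. To treat a *given* estimator one must recover its seed from a system of partial differential equations, which Gleser does not solve. Which estimators have a seed, and is the resulting estimate of risk accurate?

The second concerns estimators with the denominator of (1.2), which Gleser mentions in closing as harder to analyze. Does (1.2) remain minimax when $\Sigma$ is simply replaced by a multiple of $W$?

Section 2 solves the seed equation for every square-integrable right-hand side when $n\ge p$. Section 3 characterizes the finite-risk estimators that have an unbiased estimate of risk, and bounds the error of that estimate with absolute constants. Section 4 shows that the conditions on $n$ and on the moments of the derivatives are sharp. Section 5 answers the second question: the factor $p-2$ in (1.2) becomes $p-4$, however large $n$ may be.

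The substitution $(X,W)\mapsto(Q^{1/2}X,Q^{1/2}WQ^{1/2})$ reduces the problem to $Q=I$, which is assumed from now on. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or matrix, and $e_1$ is the first coordinate vector. Unless otherwise marked, $\nabla$ and $\operatorname{div}$ act on $x$. An unbiased estimate is required to be integrable at every parameter point.

## 2. Solution of the seed equation

Assume $n\ge p$. Write the estimator as $X-t(X,W)$ and hold its first argument fixed. Let $D$ be the matrix with entries $\frac12(1+\delta_{ij})\partial/\partial w_{ij}$. In terms of $f=Wh/(n-p-1)$, equations (2.6) and (2.8) of Gleser (1986) read

$$(n-p-1)W^{-1}f+2Df=t.\tag{2.1}$$

This form is meaningful for every $n\ge p$. The solution wanted is one satisfying

$$E[f(W)]=\Sigma\,E[t(W)]\qquad\text{for all }\Sigma.\tag{2.2}$$

To see the connection, put $\alpha=(n-p-1)/2$ and extend functions by zero outside the positive definite cone. The Laplace transform with kernel $\exp\{-\operatorname{tr}(KW)/2\}$, $K=\Sigma^{-1}$, turns $2D$ into multiplication by $K$. Hence (2.2) says that $2D[(\det W)^\alpha f]=(\det W)^\alpha t$ as distributions on the space of symmetric matrices. Inside the cone this is (2.1).

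The solution is built from Hermite expansions in $Y$. For now let $\Sigma=I$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the law of $Y$. The operator $\partial_{ia}=\partial/\partial y_{ia}$ has adjoint $\partial^*_{ia}=y_{ia}-\partial_{ia}$, and $[\partial_{ia},\partial^*_{jb}]=\delta_{ij}\delta_{ab}$.

Let $H_\ell$ be the span of the Hermite polynomials of total degree $\ell$. Then $\partial_{ia}$ lowers the degree by one, $\partial_{ia}^*$ raises it by one, and $\sum\|\partial_{ia}u\|^2=\ell\|u\|^2$ on $H_\ell$. For an $n$-vector $\phi$ and a $p$-vector $u$ of polynomials, define

$$(B\phi)_i=\sum_a\partial_{ia}\phi_a,\qquad (B^*u)_a=\sum_i\partial^*_{ia}u_i.$$

The following lemma is a standard highest-weight computation for the general linear group.

**LEMMA 1.** *The eigenvalues of $BB^*$ on $H_\ell^p$ are at least $n-\min(\ell,p-1)$.*

PROOF. Put $A_{ij}=\sum_a\partial^*_{ia}\partial_{ja}$. Then $BB^*=n+C$, where $(Cu)_j=\sum_iA_{ij}u_i$. By the Cauchy–Schwarz inequality,

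$$\langle u,Cu\rangle=\sum_{i,j,a}\langle\partial_{ia}u_j,\partial_{ja}u_i\rangle\ge-\ell\|u\|^2.$$

It remains to show that each eigenvalue $\gamma$ of $C$ is at least $1-p$. Let $I_{ij}$ be the matrix units, so that $C=\sum A_{ij}I_{ji}$. One has $[A_{ij},A_{kl}]=\delta_{jk}A_{il}-\delta_{il}A_{kj}$, and the $I_{ij}$ obey the same relations. Therefore $F_{ij}=A_{ij}+I_{ij}$ commutes with $C$.

Assign the weight $k+\sum i\,d_{ia}$ to the Hermite product of degrees $(d_{ia})$ placed in coordinate $k$. For $i<j$, $F_{ij}$ lowers this weight. Repeated application of these operators therefore produces an eigenvector $u\ne0$, with eigenvalue $\gamma$, that they all annihilate.

Let $k$ be the last index with $u_k\ne0$. For $i<k$, the $i$th coordinate of $F_{ik}u=0$ gives $A_{ik}u_i=-u_k$. Thus $\gamma u_k=A_{kk}u_k-(k-1)u_k$. Since $A_{kk}$ is nonnegative, $\gamma\ge1-k\ge1-p$. □

Now let $t\in H_\ell^p$ be a function of $W$, that is, invariant under $Y\mapsto YO$ for orthogonal $O$. Put

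$$u=(BB^*)^{-1}t,\qquad\phi=B^*u,\qquad f=Y\phi.\tag{2.3}$$

Then $u$ is invariant and $\phi(YO)=O'\phi(Y)$, so $f$ is a function of $W$. Since $B\phi=t$, normal integration by parts gives (2.2). By Lemma 1,

$$\|\phi\|^2=\langle t,u\rangle\le\frac{\|t\|^2}{n-\min(\ell,p-1)}.\tag{2.4}$$

The difference $\xi=f-t$ has coordinates $\xi_i=\sum_a\partial^*_{ia}\phi_a\in H_{\ell+2}$. For a constant vector $z$, write $\partial_{za}=\sum_iz_i\partial_{ia}$. The commutation relations give

$$\|z'\xi\|^2=|z|^2\|\phi\|^2+\sum_{a,b}\langle\partial_{zb}\phi_a,\partial_{za}\phi_b\rangle\le(\ell+2)|z|^2\|\phi\|^2.\tag{2.5}$$

Invariance yields a second bound, free of $\ell$. The infinitesimal rotations $L_{ab}=\sum_i(\partial^*_{ia}\partial_{ib}-\partial^*_{ib}\partial_{ia})$ annihilate $u$, so $L_{ab}\phi_a=\delta_{ab}\phi_a-\phi_b$. Sum the equality in (2.5) over the coordinate vectors $z$ and compare with $\|t\|^2=\|B\phi\|^2$. The result is

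$$\|\xi\|^2=p\|\phi\|^2+\|t\|^2+\sum_{a,b}\langle L_{ab}\phi_a,\phi_b\rangle=\|t\|^2-(n-p-1)\|\phi\|^2\le2\|t\|^2,\tag{2.6}$$

where (2.4) is used when $n=p$. Apply (2.4) and (2.5) if $\ell\le2n/3$, and (2.6) otherwise. This gives

$$\|z'\xi\|^2\le k_\ell|z|^2\|t\|^2,\qquad k_\ell=\min\{2,\ 3(\ell+2)/n\}.\tag{2.7}$$

**THEOREM 1.** *Let $n\ge p$, and let $t(W)$ be a measurable $p$-vector with $E|t|^2<\infty$ for every $\Sigma$. There is a function $f=\mathcal St$, unique almost everywhere, that satisfies (2.2). For every $\Sigma$,*

$$E|\Sigma^{-1/2}f-\Sigma^{1/2}t|^2\le2E|\Sigma^{1/2}t|^2.\tag{2.8}$$

PROOF. Expand $t=\sum t_\ell$ at $\Sigma=I$. Each $t_\ell$ is invariant. The corresponding $\xi_\ell$ are orthogonal, so by (2.6) the series $f=t+\sum\xi_\ell$ converges in $L^2$ and satisfies (2.8) at $\Sigma=I$. For $\Sigma\le I$, the likelihood ratio with respect to $\Sigma=I$ is bounded. The identity in (2.2) therefore passes to the limit for these $\Sigma$.

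Given a positive definite $\Gamma$, apply this construction to $\Gamma^{1/2}t(\Gamma^{1/2}W\Gamma^{1/2})$ and call the result $f^\circ$. The function $\Gamma^{1/2}f^\circ(\Gamma^{-1/2}W\Gamma^{-1/2})$ satisfies the identity in (2.2) for $\Sigma\le\Gamma$, and satisfies (2.8) at $\Sigma=\Gamma$.

Any two such functions have equal expectations on an open set of $\Sigma$. By completeness they agree almost everywhere. This proves both existence and uniqueness. □

There is also a closed form, of the kind found by Gårding (1947). Let $\bar t(W)$ be the conditional expectation of $t$, computed from the first $n$ of $n+2$ normal vectors, given that the Wishart matrix of all $n+2$ equals $W$. Since $\operatorname{adj}K=(\det K)K^{-1}$, comparison of Laplace transforms gives the distributional identity

$$\mathcal St=\frac{(\det W)^{-\alpha}\operatorname{adj}(2D)\,[(\det W)^{\alpha+1}\bar t\,]}{n(n-1)\cdots(n-p+1)}.\tag{2.9}$$

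The boundedness of $\mathcal S$ is closely related to that of coordinate multiplication on weighted Bergman spaces; see Faraut and Korányi (1990) and Arazy and Zhang (2003). The accuracy result below needs the finer inequality (2.7).

## 3. The unbiased estimate of risk

Let $\delta=X-t(X,W)$ have finite risk everywhere. Taking $\Sigma=kI$, $k=1,2,\ldots$, shows that Theorem 1 applies to $t(x,\cdot)$ for almost every $x$. Put $f(x,\cdot)=\mathcal St(x,\cdot)$.

By (2.8), $\mathcal S$ is a bounded linear operator on $L^2$. Hence $f$ can be chosen jointly measurable, $E|f|^2<\infty$, and $\mathcal S$ commutes with integration against test functions of $x$. Thus every estimator of finite risk has a seed, in the form $f$.

**THEOREM 2.** *Let $n\ge p$ and let $\delta=X-t$ have finite risk. An unbiased estimate of its risk exists if and only if the distribution $\operatorname{div}f$ is a function that is integrable at every parameter point. The estimate is then unique, and equals*

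$$U=n^{-1}\operatorname{tr}W+|t|^2-2\operatorname{div}f.\tag{3.1}$$

*This is the case whenever $t$ is weakly differentiable in $x$ and $E|\nabla t|^2<\infty$ for all $(\mu,\Sigma)$. No smoothness in $W$ is needed.*

PROOF. Since $R=\operatorname{tr}\Sigma+E|t|^2-2E[t'(X-\mu)]$, the problem is to find a statistic $d$ with $Ed=E[t'(X-\mu)]$.

Fix $\Sigma$. Let $N_\mu$ be the density of $X$, and let $E_W$ denote expectation over $W$ alone. By (2.2),

$$E[t'(X-\mu)]=E[f'\Sigma^{-1}(X-\mu)]=-\int(E_Wf)'\nabla N_\mu\,dx.$$

By uniqueness of the bilateral Laplace transform, this equals $\int(E_Wd)N_\mu\,dx$ for all $\mu$ if and only if $\operatorname{div}E_Wf=E_Wd$ as distributions. So $d$ is unbiased if and only if

$$E_W\int(f'\nabla\psi+d\,\psi)\,dx=0$$

for every $\Sigma$ and every test function $\psi$. By completeness of $W$, applied to a countable dense set of $\psi$, this means that $d=\operatorname{div}f$.

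Under the last hypothesis, $\partial f/\partial x_j=\mathcal S(\partial t/\partial x_j)$, which is square integrable by (2.8). □

For $n>p+1$, $U-n^{-1}\operatorname{tr}W$ is Gleser's estimate of risk difference. His formula is therefore the only possible one.

To study the accuracy of $U$, fix $(\mu,\Sigma)$ and put

$$t^\circ(z,y)=\Sigma^{1/2}\,t(\mu+\Sigma^{1/2}z,\ \Sigma^{1/2}yy'\Sigma^{1/2}).$$

With standard normal arguments, define

$$a^2=E|t^\circ|^2+E|\nabla_zt^\circ|^2,\qquad b^2=E|\nabla_yt^\circ|^2.$$

Two inequalities will be used. If $Z\sim N(0,I_p)$, and the $p$-vector $v(Z)$ and its weak derivatives are square integrable, then

$$E(Z'v-\operatorname{div}v)^2\le E|v|^2+E|\nabla v|^2,\tag{3.2}$$

$$E|Z|^2|v|^2\le2pE|v|^2+4E|\nabla v|^2.\tag{3.3}$$

The first follows from Theorem 2.1 of Bellec and Zhang (2021). For the second, integrate by parts to get

$$E|Z|^2v_i^2=pEv_i^2+2E[v_iZ'\nabla v_i]\le pEv_i^2+\tfrac12E|Z|^2v_i^2+2E|\nabla v_i|^2$$

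for smooth $v_i$ of compact support, and then approximate.

When $\Sigma$ is known, (3.2) bounds the root mean squared error of Stein's estimate by $(2\operatorname{tr}\Sigma^2)^{1/2}+2a$. Apart from constants, ignorance of $\Sigma$ adds one term.

**THEOREM 3.** *Let $n\ge p$. Suppose that $t(x,YY')$ is weakly differentiable in $(x,Y)$, and that $E|t|^2+E|\nabla t|^2<\infty$ for all parameters. Then*

$$\{E(U-L)^2\}^{1/2}\le2(\operatorname{tr}\Sigma^2)^{1/2}+12a+5(p/n)^{1/2}b.\tag{3.4}$$

*In particular, if $t(x,YY')$ is $\Lambda$-Lipschitz in $(x,Y)$, then*

$$E\Big(\frac{U-L}{\operatorname{tr}\Sigma}\Big)^2\le173\Big(3+\Lambda^2+\frac{2R}{\operatorname{tr}\Sigma}\Big)\frac{\lambda_{\max}(\Sigma)}{\operatorname{tr}\Sigma}.\tag{3.5}$$

PROOF. In the standardized variables, $f^\circ=\Sigma^{-1/2}f$ is the function constructed from $t^\circ$ in Section 2, and $\operatorname{div}f=\operatorname{div}_zf^\circ$. With $\xi=f^\circ-t^\circ$,

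$$U-L=\big(n^{-1}\operatorname{tr}W-|X-\mu|^2\big)+2\big(Z'f^\circ-\operatorname{div}_zf^\circ\big)-2Z'\xi.$$

The first term has mean square $2(1+1/n)\operatorname{tr}\Sigma^2$. By (3.2), and by (2.8) applied to $t^\circ$ and its $z$-derivatives, the second has $L^2$ norm at most $2(1+\sqrt2)a$.

For the third, expand $t^\circ=\sum t_\ell$ in the variable $y$. For fixed $z$ the terms $z'\xi_\ell$ are orthogonal. Also $\sum\ell E|t_\ell|^2=b^2$. Hence (2.7) and (3.3) give

$$E(Z'\xi)^2\le\sum_\ell k_\ell\big(2pE|t_\ell|^2+4E|\nabla_zt_\ell|^2\big)\le\frac{6p}{n}\big(b^2+2E|t^\circ|^2\big)+8E|\nabla_zt^\circ|^2.$$

This is at most $12a^2+6(p/n)b^2$. The triangle inequality now gives (3.4).

In the Lipschitz case, put $\lambda=\lambda_{\max}(\Sigma)$. Then

$$\operatorname{tr}\Sigma^2\le\lambda\operatorname{tr}\Sigma,\qquad|\nabla_zt^\circ|^2+|\nabla_yt^\circ|^2\le\Lambda^2\lambda\operatorname{tr}\Sigma,\qquad E|t^\circ|^2\le2\lambda(\operatorname{tr}\Sigma+R).$$

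By the Cauchy–Schwarz inequality, the square of the right side of (3.4) is at most $173(\operatorname{tr}\Sigma^2+a^2+b^2)$. This proves (3.5). □

The bound holds even at $n=p$, where substituting $S=W/n$ for $\Sigma$ in Stein's formula can fail badly. For example, take $t=S(S+I)^{-1}X$, with $n=p$, $\mu=0$ and $\Sigma=I$. The derivative of $t$ in $Y$ has operator norm at most $|X|/\sqrt n$, so $a^2\le2p$ and $b^2\le p$. Thus $U$ has error $O(\sqrt p)$. The substitution estimate has bias $-E\operatorname{tr}[(S-I)^2(S+I)^{-1}]$, which is of order $p$ by the Marchenko–Pastur law.

No claim is made that $U$ is easy to evaluate for general $t$ when $p$ is large.

## 4. Sharpness of the conditions

With fewer than $p$ degrees of freedom, even a familiar estimator has no unbiased estimate of risk.

**THEOREM 4.** *Let $1\le n<p$ and $c>0$, and let $R$ be the risk of $(1-c\operatorname{tr}W/|X|^2)_+X$. For every nonempty open set $\mathcal O$ of parameters there is $\varepsilon>0$ such that*

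$$\sup_{\mathcal O}|EU-R|\ge\varepsilon$$

*for every statistic $U$ that is integrable throughout $\mathcal O$.*

PROOF. Let $\mathcal D$ be the matrix of commuting operators

$$\mathcal D_{ij}=(1+\delta_{ij})\frac{\partial}{\partial\sigma_{ij}}-\frac{\partial^2}{\partial\mu_i\,\partial\mu_j}.$$

By the heat equation, a polynomial in $\mathcal D$ acts on the density of $(X,Y)$ as the same polynomial in $P=(\sum_a\partial_{ia}\partial_{ja})$. All minors of $P$ of order $n+1$ vanish.

Let $\pi_k$ denote the sum of the principal minors of order $k$, and put $\Delta=\pi_{n+1}(\mathcal D)$. Differentiation under the integral sign shows that $\Delta(EU)=0$ for every integrable statistic $U$.

Here $t=\min(1,c\operatorname{tr}W/|x|^2)x$, and $\nabla t$ is symmetric and bounded. Stein's identity gives $R=\operatorname{tr}\Sigma+E|t|^2-2\operatorname{tr}(\Sigma E\nabla t)$. The operator $\Delta$ annihilates the first two terms and each entry of $E\nabla t$. Commuting $\Delta$ with multiplication by $\Sigma$ therefore gives

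$$\Delta R=-4\operatorname{tr}[G(\mathcal D)E\nabla t],$$

where the symmetric matrix $G$ is defined by $d\pi_{n+1}(A)=\operatorname{tr}[G(A)\,dA]$. The matrix $G$ is orthogonally equivariant and homogeneous of degree $n$, and $\operatorname{tr}G=(p-n)\pi_n$.

At $\Sigma=sI$, both $\nabla t$ and the density of $Y$ are radial functions of $y\in\mathbb R^{pn}$. So $G(P)$, acting on the density, may be replaced by its average over rotations of $\mathbb R^{pn}$. By the properties just listed, this average is a positive multiple of $I$ times the $n$th power of the Laplacian. The Laplacian acts on the density as $2\,\partial/\partial s$. Consequently, for some $\kappa>0$,

$$\Delta R(\mu,I)=-\kappa\,E\Big[\frac{\partial^n}{\partial s^n}\gamma(s/|X|^2)\Big|_{s=1}\Big].\tag{4.1}$$

Here $\gamma(s/|x|^2)$ is the expectation of $\operatorname{div}t(x,W)$ under $\Sigma=sI$. Explicitly, $\gamma(v)=E\,\gamma_0(cv\chi^2_{np})$, where $\gamma_0(w)=(p-2)w$ for $w<1$ and $\gamma_0(w)=p$ for $w>1$.

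The function $\gamma$ is smooth, bounded and nonconstant on $(0,\infty)$, so it is not a polynomial. The expression inside the expectation in (4.1) is thus nonzero on an open set of $x$. It is also bounded, so its normal convolution cannot vanish for all $\mu$.

Since $R$ is real analytic, $\Delta R$ does not vanish identically on $\mathcal O$. Choose a test function $\psi$ on $\mathcal O$ with $\int\psi\,\Delta R=1$. With $\Delta^*$ the formal adjoint of $\Delta$,

$$1=\int(R-EU)\,\Delta^*\psi\le\sup_{\mathcal O}|EU-R|\int|\Delta^*\psi|.\qquad\square$$

For known $\Sigma$, Stein's formula requires only a first moment of $\nabla t$. The second moment in Theorem 2 is nevertheless needed. The proof adapts Fefferman's (1971) argument for the ball multiplier, with a system of strips like that of Keich (1999).

**THEOREM 5.** *Let $n\ge p\ge2$ and $1\le q<2$. There is a bounded function $t(x,W)$, infinitely differentiable in $x$, with $E|\nabla t|^q<\infty$ for all $(\mu,\Sigma)$, such that $X-t$ has no unbiased estimate of risk.*

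PROOF. Write $W=W_0+V$. Take $W_0$ to be a multiple of $I$ so large that the box $\Omega=\{|v_{ij}|\le4\text{ for all }i,j\}$ lies inside the positive definite cone. Let $w$ be the Wishart density for $\Sigma=I$. For bounded $u$ supported in $\Omega$, put

$$\mathcal Tu=w\cdot[\mathcal S(ue_1/w)]_1.$$

Continue (2.2) analytically to $K=I-2i\Xi$. For the Fourier transform with kernel $e^{i\operatorname{tr}\Xi W}$, this shows that $\mathcal T$ has the multiplier $[(I-2i\Xi)^{-1}]_{11}$, whose modulus is at most 1.

The main step is to show that, with Lebesgue norms,

$$\sup_u\|\mathcal Tu\|_1/\|u\|_q=\infty.\tag{4.2}$$

Suppose that the supremum is finite. For $\zeta=(1,\beta,0,\ldots,0)'$, let $\Pi$ be the projection onto $\zeta^\perp$. As $\omega\to\infty$,

$$[(I-2i\Xi+2i\omega\Pi)^{-1}]_{11}\to(|\zeta|^2-2i\zeta'\Xi\zeta)^{-1}.$$

By Plancherel's theorem, $e^{-i\omega\operatorname{tr}\Pi W}\mathcal T(e^{i\omega\operatorname{tr}\Pi W}u)$ therefore converges in $L^2$ to

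$$\mathcal T_\beta u(W)=\frac12\int_0^\infty u(W-s\zeta\zeta')\,e^{-s|\zeta|^2/2}\,ds.$$

Apply the supposed bound to $\sum_j\pm e^{i\omega\operatorname{tr}\Pi_jW}u_j$ and average over the signs. Khintchine's inequality and Fatou's lemma give

$$\Big\|\Big(\sum|\mathcal T_{\beta_j}u_j|^2\Big)^{1/2}\Big\|_1\le C\,\Big\|\Big(\sum|u_j|^2\Big)^{1/2}\Big\|_q,\tag{4.3}$$

with one constant $C$ for all finite families $(\beta_j,u_j)$.

For $j\in\{0,1\}^N$, consider the line

$$l_j(s)=\sum_{i=1}^Nj_i2^{-i}(s-i/N),$$

and let $\beta_j\in[0,1)$ be its slope. Let $S_j$ be the strip $0<v_{12}-l_j(v_{11})<2^{-N}$.

Over $0<v_{11}<1$ the strips overlap heavily. If $(k-1)/N<s\le k/N$, the terms of $l_j(s)$ with $i<k$ have at most $2^{k-1}$ possible sums. The sum of the remaining terms lies in an interval of length $4\cdot2^{-k}/N$. The union of the strips thus has a section of length at most $2/N+2^{k-1-N}$, and so has area at most $3/N$.

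Over $v_{11}\ge2$ the strips are disjoint. There the numbers $s-i/N$ decrease in $i$ and are at least 1, so distinct lines differ by at least $2^{-N}$.

Let $u_j$ be the indicator of $S_j\cap\{0<v_{11}<1\}\cap\Omega$. The sum $\sum\|u_j\|_2^2$ does not depend on $N$. By Hölder's inequality, the right side of (4.3) is $O(N^{1/2-1/q})$, which tends to zero.

On the other hand, $\mathcal T_{\beta_j}u_j\ge e^{-3}/2$ at each point of $S_j$ with $2<v_{11}<3$ whose coordinates other than $v_{11},v_{12}$ lie in $[-1,1]$. These sets are disjoint, and their total measure is a positive constant. The left side of (4.3) is therefore bounded away from zero. This contradiction proves (4.2).

Now let $B_k$ be the unit ball centered at $5ke_1$, and let $p_k$ be its $N(0,I)$ probability. By (4.2) there are bounded real functions $g_k$, supported in $\Omega$, with

$$\|g_k\|_q\le1,\qquad E_{\Sigma=I}\big|[\mathcal S(g_ke_1)]_1\big|\ge1/p_k.$$

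Let $\chi_k$ be translates of one smooth function, equal to 1 on $B_k$ and supported in the concentric ball of radius 2. Choose $\omega_k\ge1+\sup|g_k|$ so large that the $N(0,I)$ integral of $|\cos\omega_kx_1|$ over $B_k$ is at least $p_k/2$. Define

$$t(x,W)=\sum_{k\ge1}\omega_k^{-1}\sin(\omega_kx_1)\,\chi_k(x)\,g_k(W)\,e_1.$$

This function is bounded and smooth in $x$. Every Wishart density is bounded on $\Omega$, so $E|\nabla t|^q<\infty$.

On $B_k$, however, $\operatorname{div}f=\cos(\omega_kx_1)[\mathcal S(g_ke_1)]_1$. At $(\mu,\Sigma)=(0,I)$ each ball contributes at least $\frac12$ to $E|\operatorname{div}f|$. By Theorem 2, no unbiased estimate of risk exists. □

## 5. A class of minimax plug-in estimators

Let $n\ge p\ge3$ and put $m=n-p+1$. Consider

$$\delta_r=X-\frac{r(X'W^{-2}X)}{X'W^{-2}X}\,W^{-1}X,\tag{5.1}$$

where

$$r\ge0\text{ is bounded and nondecreasing},\qquad r(y)/y\text{ is nonincreasing}.\tag{5.2}$$

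Write $c=\sup r$. Constant $r$ gives the plug-in form of (1.2).

Put $Z=\Sigma^{-1/2}X\sim N(\nu,I)$, $\theta=Z/|Z|$ and $u=\Sigma^{1/2}W^{-1}X$. The distribution theory of a partitioned Wishart matrix [Muirhead (1982), Theorem 3.2.10] gives

$$u=\frac{|Z|}{s}(\theta+T).\tag{5.3}$$

Given $Z$, the variables $s$ and $T$ are independent and $s\sim\chi^2_m$. The vector $T$ is distributed as a standard normal vector in $\theta^\perp$ divided by the square root of an independent $\chi^2_{m+1}$ variable. Its density is proportional to $(1+|T|^2)^{-(n+1)/2}$.

Let $\Phi(u)=u'\Sigma^{-1}u=X'W^{-2}X$ and $g=r(\Phi(u))/\Phi(u)$. Then

$$R-\operatorname{tr}\Sigma=E[rg]-2E[g\,u'(Z-\nu)].$$

Since $g\le c\lambda_{\max}(\Sigma)s^2/\{|Z|^2(1+|T|^2)\}$ and $p\ge3$, these expectations and those in (5.4) below are finite.

By a change of variables in (5.3), the joint density of $(Z,u)$ is proportional to

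$$k(z,u)=(u'z)^{m/2}\,|u|^{-(n+1)}\exp\Big\{-\frac{|z|^2}{2u'z}-\frac{|z-\nu|^2}{2}\Big\},\qquad u'z>0.$$

Here $s=|z|^2/u'z$ and $(1+|T|^2)/s=|u|^2/u'z$, so

$$u'\nabla_z\log k=\frac{(m+s)(1+|T|^2)}{2s}-1-u'(z-\nu).$$

Hold $u$ fixed, and integrate $u'\nabla_zk$ along the half-lines parallel to $u$ that make up the half-space $u'z>0$. On each of them $g$ is constant and $k$ vanishes at both ends. This yields the exact formula

$$R-\operatorname{tr}\Sigma=E\Big[g\Big\{r+2-\frac{m+s}{s}\,(1+|T|^2)\Big\}\Big].\tag{5.4}$$

The factor $1+|T|^2$ is controlled by the following lemma. Its proof uses Anderson's (1955) inequality: if $w\ge0$ is even and locally integrable with convex upper level sets, and $C$ is a bounded symmetric convex set, then $\int_Cw(T+aT_0)\,dT$ is nonincreasing in $a\ge0$.

**LEMMA 2.** *Under (5.2),*

$$E[g(1+|T|^2)\mid Z,s]\ge\frac{n-1}{m+1}\,E[g\mid Z,s].$$

PROOF. Fix $Z$ and $s$. Then $g=G(\Phi(\theta+T))$, where $G$ is nonincreasing and $yG(y)$ is bounded and nondecreasing. For $\lambda,a>0$, put

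$$\Psi(\lambda,a)=\int_{\theta^\perp}\lambda^2G\big(\lambda^2\Phi(a\theta+T)\big)\,(1+|T|^2)^{-(n-1)/2}\,dT.$$

The integrand is bounded and is $O(|T|^{-n-1})$ at infinity, so $\Psi$ is finite. It is nondecreasing in $\lambda$, because $yG(y)$ is nondecreasing.

It is also nonincreasing in $a$. Completing the square gives

$$\Phi(a\theta+T)=\Phi(T+aT_0)+a^2\Phi_0,$$

with $T_0\in\theta^\perp$ and $\Phi_0\ge0$. Decreasing $a$ in the second term cannot decrease the integrand. Decreasing $a$ in the first term cannot decrease the integral, by Anderson's inequality applied to the ellipsoids that are the upper level sets of the factor $G$.

It follows that $\Psi(\lambda,1/\lambda)$ is nondecreasing. Replacing $T$ by $T/\lambda$ gives

$$\Psi(\lambda,1/\lambda)=\lambda^{m+1}\int G(\Phi(\theta+T))\,(\lambda^2+|T|^2)^{-(n-1)/2}\,dT.$$

Its derivative at $\lambda=1$ is

$$\int G(\Phi(\theta+T))\,\{(m+1)(1+|T|^2)-(n-1)\}\,(1+|T|^2)^{-(n+1)/2}\,dT.$$

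This must be nonnegative, which is the assertion. □

**THEOREM 6.** *Let $n\ge p\ge3$, and let $r$ satisfy (5.2) with $c=\sup r>0$. Put*

$$c_0=\frac{p-4}{n-p+3}.$$

*Then $\delta_r$ is minimax if and only if $p\ge5$ and $c\le2c_0$. Moreover, for all $(\mu,\Sigma)$,*

$$R-\operatorname{tr}\Sigma\le E\Big[\frac{r\,(r-2c_0)}{X'W^{-2}X}\Big],\qquad r=r(X'W^{-2}X).\tag{5.5}$$

PROOF. Given $Z$ and $T$, one has $g=s^2r(\kappa/s^2)/\kappa$ for a constant $\kappa>0$. The factor $s^2$ converts the $\chi^2_m$ law into the $\chi^2_{m+4}$ law, under which $E(1/s)=1/(m+2)$. Both $1/s$ and $r(\kappa/s^2)$ are nonincreasing in $s$, so they have nonnegative covariance. Hence

$$E\Big[g\,\frac{m+s}{s}\Bigm|Z,T\Big]\ge\frac{2(m+1)}{m+2}\,E[g\mid Z,T].$$

Combining this with Lemma 2 gives

$$E\Big[g\,\frac{m+s}{s}(1+|T|^2)\Big]\ge\frac{2(n-1)}{m+2}\,Eg=(2+2c_0)\,Eg.$$

Substitution in (5.4) proves (5.5), and with it sufficiency.

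For necessity, take $\Sigma=\sigma^2\operatorname{diag}(1/\varepsilon,1,\ldots,1)$ and $\nu=\rho e_1$. Then $\Phi=\sigma^{-2}\Phi_\varepsilon$, where $\Phi_\varepsilon(u)=\varepsilon u_1^2+\sum_{i>1}u_i^2$. Three limits are taken in turn.

First let $\sigma\to0$, so that $r\to c$. Use dominated convergence in (5.4), together with $Es^2=m(m+2)$ and $E[s(m+s)]=2m(m+1)$. This gives

$$\sigma^{-2}(R-\operatorname{tr}\Sigma)\to cm\,E\big[|Z|^{-2}J_\varepsilon(\theta)\big],$$

where

$$J_\varepsilon(\theta)=E\Big[\frac{c(m+2)+2-2(m+1)|T|^2}{\Phi_\varepsilon(\theta+T)}\Bigm|\theta\Big].$$

Next let $\rho\to\infty$. The function $J_\varepsilon$ is bounded and continuous on the sphere, so $\rho^2E[|Z|^{-2}J_\varepsilon(\theta)]\to J_\varepsilon(e_1)$. Indeed, dominated convergence applies on $\{|Z|\ge\rho/2\}$, and the complement contributes $O(\rho^pe^{-\rho^2/8})$.

Finally let $\varepsilon\to0$, noting that $\Phi_\varepsilon(e_1+T)=\varepsilon+|T|^2$. For $p\ge4$, $E|T|^{-2}=(m+1)/(p-3)$, and therefore

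$$J_\varepsilon(e_1)\to\frac{(m+1)(m+2)}{p-3}\,(c-2c_0).$$

For $p=3$, $E|T|^{-2}=\infty$ and $J_\varepsilon(e_1)\to+\infty$.

Thus, whenever $c>2c_0$, suitable values of $\varepsilon$, $\rho$ and $\sigma$ give $R>\operatorname{tr}\Sigma$. When $p\le4$, this covers every $c>0$. □

In dimensions three and four, therefore, no sample size and no positive constant make the plug-in estimator minimax, although (1.2) is minimax there.

For $p\ge5$ the gain can be large. Take $r\equiv c_0$, $n>p$ and $\mu=0$. By rotational symmetry,

$$E[|Z|^2\Phi(\theta+T)]=\frac{n-1}{m-1}\operatorname{tr}\Sigma^{-1}.$$

Hence (5.3), (5.5) and Jensen's inequality give

$$\operatorname{tr}\Sigma-R\ge\frac{m(m-1)}{(m+2)(n-1)}\cdot\frac{(p-4)^2}{\operatorname{tr}\Sigma^{-1}}.\tag{5.6}$$

For $n=2p$ and $\Sigma=\operatorname{diag}(1/p,1,\ldots,1)$, this bound is asymptotic to $p/4$, a quarter of the risk of $X$. At the same point, equations (3.2) and (3.6) of Gleser (1986) show that each estimator in his Theorem 2 gains at most

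$$\frac{4(p-2)^2}{(m+2)^2}\,E\Big[\frac{w_{11}\,s}{|Z|^2}\Big]\le\frac{4(p-2)(n+1)(m+1)}{p\,(m+2)^2}<8.$$

Here $\lambda_{\min}(W)\le w_{11}$ and the Cauchy–Schwarz inequality, conditionally on $X$, have been used.

Theorem 2 also explains why this minimaxity cannot be proved by checking the sign of an unbiased estimate. Let $r\equiv c$ and $n\ge p+2$. Put $g_0(x,W)=1/x'W^{-2}x$, and let $W_-$ be the Wishart matrix of the first $n-2$ columns of $Y$. In (5.4), integrate out $s$ and absorb the factor $1+|T|^2$ into the density of $T$. This shows that the unique unbiased estimate of $R-\operatorname{tr}\Sigma$ is

$$c(c+2)\,g_0(X,W)-\frac{2c(m+1)(n-1)}{(m-1)(m-2)}\,E[g_0(X,W_-)\mid X,W].\tag{5.7}$$

Given $W$, one has $W_-=W^{1/2}MW^{1/2}$, where $M\le I$ has a matrix beta law free of $W$. Put $v=M^{-1}e_1$, so that $v_1\ge1$. At $x=e_1$ and $W=\operatorname{diag}(1/\varepsilon,1,\ldots,1)$,

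$$\frac{g_0(x,W_-)}{g_0(x,W)}=\frac{\varepsilon}{\varepsilon v_1^2+\sum_{i>1}v_i^2},$$

which tends to zero boundedly as $\varepsilon\to0$. By continuity, (5.7) is positive on an open set for every $c>0$. Yet for $p\ge5$ and $c\le2c_0$, Theorem 6 shows that its expectation is never positive.
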